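# Mean–Variance Portfolio Selection with Bankruptcy Prohibition: The Cost of a Realized-Variance Budget

Claude

*Autonomous unpublished manuscript*

In a complete Brownian market with bounded random coefficients, the efficient payoff under bankruptcy prohibition is a put option. If the put can expire worthless, no strategy with square-integrable proportions of wealth replicates it. We determine how close such strategies can come. Fix a target mean in the interior of the efficient range, and let $G(K)$ be the least additional terminal variance incurred when the realized variance of log wealth may not exceed $K$. For large $K$, we prove that $G(K)\le CK^{-3/2}e^{-K/8}$ in every such market, and that $G(K)\ge e^{-K/2-C\sqrt K}$ whenever the prohibition binds. One-stock examples show that the first bound is attained up to a constant factor, and that every exponential rate in $[1/8,1/2]$ occurs. If the interest rate and the risk premium are deterministic, the latter nonzero, then $G(K)$ lies between two constant multiples of
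$$K^{-5/6}\exp\{-K/8-c_*K^{1/3}\},\qquad c_*=(243\pi^2/128)^{1/3}.$$

**KEY WORDS:** Mean–variance portfolio selection, bankruptcy prohibition, proportional strategy, realized variance, lower bound, Ornstein–Uhlenbeck process

## 1 INTRODUCTION

The portfolio problem of Markowitz (1952) was solved in multiperiod form by Li and Ng (2000), and by linear–quadratic control in continuous time by Zhou and Li (2000). In these solutions wealth can become negative. One remedy is to describe a strategy by proportions of wealth $u(\cdot)$ with $\int_0^T|u(t)|^2dt<\infty$, which keeps wealth strictly positive. Another is to work with dollar amounts and impose nonnegativity as a constraint.

Following earlier work of Korn and Trautmann (1995), Bielecki, Jin, Pliska and Zhou (2005) carried out the second program in a complete market with random coefficients. They showed that the efficient payoff is a put on the deflator. They observed that this payoff can vanish, in which case no proportional strategy replicates it, and they closed by conjecturing that the two classes of strategies nevertheless have the same optimal value.

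Equality of the values follows from a soft approximation argument, but such an argument does not say what the approximation costs. The resource it consumes is the one in the admissibility condition: the realized variance
$$\langle\log x\rangle(T)=\int_0^T|\sigma(t)'u(t)|^2dt$$
of the wealth process $x(\cdot)$. We therefore bound this quantity by $K$ almost surely, keep the expected terminal wealth fixed, and study the resulting distance $G(K)$ to the efficient frontier. Lower bounds are the main difficulty, since a strategy may distribute its budget over times and scenarios in any adapted way.

Section 2 formulates the problem for targets in the interior of the efficient range. Section 3 bounds $G(K)$ in terms of the efficient wealth process alone. The upper bound comes from stopping that process and correcting the mean. The lower bound, for deterministic interest rates, comes from a weighted martingale inequality that applies to all competing strategies at once.

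In Section 4 we show that $G(K)$ decays at an exponential rate of at least $1/8$ in every market, and of at most $1/2$ if the prohibition binds. Section 5 constructs markets with every rate in this interval, so neither number can be improved. Section 6 finds the exact order of $G(K)$ for deterministic coefficients. These markets, including the Black–Scholes market, have the worst possible rate $1/8$. The exponent also contains a term of order $K^{1/3}$, whose coefficient depends on neither the market nor the investor. Section 7 concludes.

The no-bankruptcy problem has since been treated in general markets by Xia (2005), and with portfolio constraints by Heunis (2015) and Li and Xu (2016). To our knowledge, no rate for the gap between the two classes of strategies has been obtained before. Trading until realized variance reaches a preset level is an idea of Bick (1995). The closest probabilistic work is that of Ankirchner, Hobson and Strack (2015) on which distributions can be embedded in a diffusion in bounded time. Our problem instead concerns a given random variable in a given filtration, and the error when exact attainment is impossible. In Section 6 we use two classical devices: removing an Ornstein–Uhlenbeck drift by Girsanov's theorem, and isolating the leading eigenvalue of a Gaussian quadratic form as in Zolotarev (1961). For large deviations of such forms, see Bryc and Dembo (1997).

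## 2 PROBLEM FORMULATION

We use the market of Bielecki et al. (2005). The filtration $\{\mathcal F_t\}_{t\le T}$ is the augmented filtration of an $m$-dimensional Brownian motion $W$ under $P$. The bank account is $S_0(t)=\exp\int_0^tr(s)ds$, and the vector of returns of the $m$ stocks is $r\mathbf 1\,dt+\sigma(\theta\,dt+dW)$. The processes $r,\sigma,\theta$ are progressively measurable and bounded, and $\sigma\sigma'$ is uniformly positive definite. The deflator is
$$\rho(t)=\exp\Big\{-\int_0^t\big(r+\tfrac12|\theta|^2\big)ds-\int_0^t\theta'dW\Big\}.$$
Under the risk-neutral measure $Q$, the process $B=W+\int\theta\,dt$ is a Brownian motion. The density process of $P$ with respect to $Q$ is $L=1/(S_0\rho)$.

Fix an initial wealth $x_0>0$ and a target $z$ such that
$$\frac{x_0}{E\rho(T)}<z<\frac{x_0}{a},\qquad a:=\operatorname{ess\,inf}\rho(T),\tag{2.1}$$
where $x_0/0=\infty$. By Theorems 4.1 and 5.1 of Bielecki et al. (2005), there are unique $\lambda,\mu>0$ for which
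$$X^*=(\lambda-\mu\rho(T))^+$$
satisfies $EX^*=z$ and $E[\rho(T)X^*]=x_0$. This payoff has the least variance among nonnegative payoffs with that mean and price. We say that the prohibition *binds* if $P(\mu\rho(T)>\lambda)>0$.

A *proportional strategy* is a progressively measurable $u(\cdot)$ with $\int_0^T|u|^2dt<\infty$ a.s. Its wealth satisfies
$$d(x/S_0)=(x/S_0)\,u'\sigma\,dB,\qquad x(0)=x_0.$$
By martingale representation, every strictly positive $Q$-martingale starting at $x_0$ is the discounted wealth of such a strategy.

**DEFINITION 2.1.** A proportional strategy *has budget* $K$ if $\int_0^T|\sigma'u|^2dt\le K$ a.s. The *efficiency gap* is
$$G(K):=\inf\{\operatorname{Var}x(T):\ u\text{ has budget }K,\ Ex(T)=z\}-\operatorname{Var}X^*,$$
with $\inf\emptyset=\infty$.

Under a finite budget, $\sup_tx(t)$ has moments of all orders. The dollar amounts $xu$ are therefore admissible in the sense of Bielecki et al. (2005).

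**Notation.** The letters $c,C$ denote positive constants that may change from line to line. They may depend on the market, $x_0$ and $z$, but not on the budget. We write $f\asymp g$ if $cg\le f\le Cg$ for all large values of the argument, and $E[X;D]$ for $E[X\mathbf 1_D]$.

For a square-integrable payoff $X\ge0$, put
$$\Delta(X):=E\big[(X-X^*)^2+2X(\mu\rho(T)-\lambda)^+\big].$$

**LEMMA 2.1.** *If $E[\rho(T)X]=x_0$, then $\Delta(X)=E(X-\lambda)^2-E(X^*-\lambda)^2$. If also $EX=z$, then $\Delta(X)=\operatorname{Var}X-\operatorname{Var}X^*$.*

*Proof.* Expand $(X-\lambda)^2$ around $X^*$, and use
$$X^*-\lambda=-\mu\rho(T)+(\mu\rho(T)-\lambda)^+,\qquad X^*(\mu\rho(T)-\lambda)^+=0.\qquad\square$$

The discounted efficient wealth $M(t)=E_Q[X^*/S_0(T)\mid\mathcal F_t]$ is a continuous martingale, bounded by a constant $\bar M$. Write $dM=Mv'dB$, with $v=0$ after $M$ reaches zero, and let $A(t)=\int_0^t|v|^2ds$. Then $A$ is continuous with values in $[0,\infty]$, and $A(t)=\infty$ exactly when $M(t)=0$. For real $k\ge0$, define
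$$\tau_k=\inf\{t:A(t)\ge k\}\wedge T,\qquad \Omega_k=\{A(T)\ge k\},$$
$$M_k=M(\tau_k),\qquad X_k=S_0(T)M_k.$$
The payoff $X_k$ results from following the efficient strategy until a budget $k$ is spent and then holding the bank account. It equals $X^*$ outside $\Omega_k$, and $X_k\to X^*$ boundedly as $k\to\infty$.

We shall use three standard facts; see Revuz and Yor (1999).

**(B1)** By the Dambis–Dubins–Schwarz theorem, for each $j$ there is a $Q$-Brownian motion $\beta$, possibly on an extended space and independent of $\mathcal F_{\tau_j}$, such that $M_k=M_je^{\beta(k-j)-(k-j)/2}$ on $\Omega_k$ for $k\ge j$.

**(B2)** The transition density of Brownian motion killed at zero satisfies $q_k(x,y)\le xyk^{-3/2}$. Moreover, $q_k(1,y)\ge ck^{-3/2}$ for $y\in[1,2]$ and $k\ge1$.

**(B3)** For each $\varepsilon>0$ there is $C$ such that, for every $R$, a Brownian bridge from $0$ to $0$ on $[0,R]$ stays bounded in absolute value by $C+\varepsilon\min(t,R-t)$ with probability at least $1-\varepsilon$. This follows from the representation $(1-t/R)\beta(tR/(R-t))$, time reversal, and $\beta(t)/t\to0$.

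## 3 REDUCTION TO THE EFFICIENT WEALTH PROCESS

The stopped payoff $X_k$ need not have mean $z$. One additional unit of budget is enough to correct this.

**PROPOSITION 3.1.** *For all large $K$, we have $G(K)\le C\Delta(X_{K-1})$.*

*Proof.* The deflator $\rho(T)$ is not constant on $\{X^*>0\}$. Otherwise that constant would be $a$, giving $x_0=az$, contrary to (2.1). Hence there is a bounded random variable $\zeta$ with
$$E[\rho(T)X^*\zeta]=0,\qquad E[X^*\zeta]=1.$$
While $M>0$, let $h(t)=E_Q[M(T)\zeta\mid\mathcal F_t]/M(t)$. This process is bounded and starts at zero.

Let $\nu_n=\inf\{t:A(t)+\langle h\rangle(t)\ge n\}\wedge T$. On $\{X^*>0\}$ we have $h(\nu_n)=\zeta$ for all large $n$. We can therefore fix $n$ such that $\nu=\nu_n$ satisfies $E[X^*h(\nu)]\ge1/2$.

For $k>n$ and $|\varepsilon|\,\|\zeta\|_\infty\le1/2$, the process
$$M(t\wedge\tau_k)\,[1+\varepsilon h(t\wedge\nu)]$$
is a positive $Q$-martingale starting at $x_0$. The quadratic variation of its logarithm is at most $k+4n(|\varepsilon|+\varepsilon^2)$. Its payoff $X=X_k[1+\varepsilon h(\nu)]$ has mean $z$ if
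$$\varepsilon=\frac{z-EX_k}{E[X_kh(\nu)]}.$$
For large $k$ the denominator is at least $1/4$, so $\varepsilon^2\le16\Delta(X_k)\to0$. The strategy then has budget $k+1$, and
$$\Delta(X)\le2\Delta(X_k)+C\varepsilon^2\le C\Delta(X_k).$$
Lemma 2.1 completes the proof. $\square$

For the lower bound, we select paths on which $M$ exhausts the budget without rising too quickly towards the end. For $n>0$ and $\kappa\ge1$, let
$$\Gamma(n,\kappa)=\Omega_n\cap\{M_n\le\kappa e^{(n-k)/20}M_k\ \text{ for all }k\in[0,n]\}.$$

**PROPOSITION 3.2.** *Suppose that $r(\cdot)$ is deterministic. Then, for all $K\ge0$ and $\kappa\ge1$,*
$$G(K)\ge c\,\kappa^{-3/2}E_Q[M_{K+1}^2;\Gamma(K+1,\kappa)].$$

*Proof.* Replacing $x_0$ by $x_0S_0(T)$, we may assume $r=0$. Take a strategy with budget $K$ and mean $z$. Let $X(\cdot)$ be its wealth, stopped on reaching $\lambda$, and put $D=X-M$. Note that $x_0<\lambda$. By Lemma 2.1, this stopping does not increase $\Delta$. Moreover,
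$$\Delta(X(T))=E_Q\big[L(T)D(T)^2+2X(T)(\mu-\lambda L(T))^+\big]\ge\frac\mu\lambda E_QD(T)^2,\tag{3.1}$$
because $D(T)=X(T)\in[0,\lambda]$ wherever $L(T)<\mu/\lambda$.

Write $dX=Xw'dB$ and $\phi=Xw-Mv$. It remains to bound from below
$$\varepsilon^2:=E_QD(T)^2=E_Q\int_0^T|\phi|^2dt.$$
Set $n=K+1$. Since $M(v-w)=Dw-\phi$, we have $M(|v|-|w|)^+\le|\phi|+|D||v|$. On $\Omega_n$, the budget constraint therefore gives
$$1\le\int_0^{\tau_n}(|v|^2-|w|^2)\,dt\le2\int_0^{\tau_n}\frac{|\phi||v|+|D||v|^2}{M}\,dt.\tag{3.2}$$

Define the martingale $H(t)=E_Q[M_n^2\mathbf 1_{\Gamma(n,\kappa)}\mid\mathcal F_t]$, and let $\Lambda=H(0)$. The process $\sqrt M\,e^{A/8}$, stopped at $\tau_n$, is a $Q$-martingale. Thus, on $\Omega_k$ with $k\le n$,
$$H(\tau_k)\le\big(\kappa e^{(n-k)/20}M_k\big)^{3/2}\sqrt{M_k}\,e^{-(n-k)/8}=\kappa^{3/2}M_k^2e^{-(n-k)/20}.$$
Outside $\Omega_k$ we have $H(\tau_k)=0$. It follows that
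$$E_Q\big[H(\tau_k)^2/M_k^2\big]\le\kappa^{3/2}e^{-(n-k)/20}\Lambda.\tag{3.3}$$

Multiply (3.2) by $H(T)$, take expectations, and condition on $\mathcal F_t$ inside the integral. Then apply the Cauchy–Schwarz inequality, the change of variable $k=A(t)$, and the bound $E_QD(\tau_k)^2\le\varepsilon^2$. This gives
$$\Lambda\le2\varepsilon\Big(\int_0^nE_Q\frac{H(\tau_k)^2}{M_k^2}\,dk\Big)^{1/2}+2\varepsilon\int_0^n\Big(E_Q\frac{H(\tau_k)^2}{M_k^2}\Big)^{1/2}dk.$$
By (3.3), the right side is at most $90\,\varepsilon\kappa^{3/4}\Lambda^{1/2}$. Hence $\varepsilon^2\ge90^{-2}\kappa^{-3/2}\Lambda$, and (3.1) gives the result. $\square$

## 4 BOUNDS FOR RANDOM MARKET COEFFICIENTS

In this section all the coefficients, including the interest rate, may be random.

**LEMMA 4.1.** *For every $p>1/2$ and $k\ge0$,*
$$E_Q[M_k^p;\Omega_k]\le C_p(1+k)^{-3/2}e^{-k/8}.$$

*Proof.* By (B1), on $\Omega_k$ the process $\log(2\bar M/M_j)$, $j\le k$, agrees with a Brownian motion with drift $1/2$ that starts at $y_0=\log(2\bar M/x_0)$ and stays positive. Removing the drift bounds the expectation by
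$$(2\bar M)^pe^{-k/8}\int_0^\infty e^{(y-y_0)/2-py}q_k(y_0,y)\,dy.$$
Now use (B2) for $k\ge1$, and the boundedness of $M$ for $k<1$. $\square$

Variance is computed under $P$, whose density $L(T)$ may be unbounded. The next proof shows that this change of measure costs only a constant factor.

**THEOREM 4.1.** *Under (2.1), for all large $K$,*
$$G(K)\le CK^{-3/2}e^{-K/8}.$$

*Proof.* Since the coefficients are bounded,
$$M(t)\ge E_Q[(\lambda-\mu\rho(T))/S_0(T)\mid\mathcal F_t]\ge c-C/L(t).$$
Choose $\ell>1$ and $\delta\in(0,\bar M)$ such that $L(t)>\ell$ implies $M(t)\ge\delta$. We first show that, for integers $n\ge1$,
$$P(\Omega_n\cap\{L(T)>\ell\})\le Cn^{-3/2}e^{-n/8}.\tag{4.1}$$

For integers $0\le j\le n$, let
$$D_j=\Omega_n\cap\{M_i\ge\delta\text{ for }i=j+1,\dots,n\}\cap\{M(T)\ge\delta\}.$$
Let $\vartheta<1$ be the largest standard normal probability of an interval of length $\log(\bar M/\delta)$. By (B1),
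$$E_Q\big[\sqrt{M_{i+1}}\,\mathbf 1_{\Omega_{i+1}\cap\{M_{i+1}\ge\delta\}}\mid\mathcal F_{\tau_i}\big]\le\vartheta e^{-1/8}\sqrt{M_i}.$$
Apply this for $i=n-1,\dots,j+1$, and then use $\sqrt x\,\mathbf 1_{x\ge\delta}\le x/\sqrt\delta$. We obtain
$$Q(D_j\mid\mathcal F_{\tau_j})\le CM_j(\vartheta e^{-1/8})^{n-j}.$$
For $j=n$ the same bound is Markov's inequality.

Choose $p\in(1/2,1)$ so that $(\vartheta e^{-1/8})^p=e^{-\gamma}$ with $\gamma>1/8$. The conditional moments of $L(T)/L(\tau_j)$ are bounded, so Hölder's inequality yields
$$P(D_j\mid\mathcal F_{\tau_j})\le CM_j^pe^{-\gamma(n-j)}.$$
On the event in (4.1) there is a last integer $j\le n$ with $L(\tau_j)\le\ell$, and $D_j$ occurs for that $j$. The probability in (4.1) is thus at most
$$C\ell\sum_{j=0}^ne^{-\gamma(n-j)}E_Q[M_j^p;\Omega_j].$$
Lemma 4.1 now proves (4.1).

Finally, $(X_k-X^*)^2\le C(M_k+M(T))\mathbf 1_{\Omega_k}$. Splitting according to whether $L(T)>\ell$, we get
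$$\Delta(X_k)\le CP(\Omega_{\lfloor k\rfloor}\cap\{L(T)>\ell\})+(C\ell+2\mu)E_Q[M_k;\Omega_k]\le Ck^{-3/2}e^{-k/8}.$$
Proposition 3.1 completes the proof. $\square$

In particular, proportional strategies have the same optimal value as dollar strategies with nonnegative wealth. The next result limits the speed of convergence.

**THEOREM 4.2.** *If (2.1) holds and the prohibition binds, then, for all large $K$,*
$$G(K)\ge e^{-K/2-C\sqrt K}.$$

*Proof.* Choose $\delta>0$ such that $D=\{(\mu-\delta)\rho(T)>\lambda\}$ has $q:=Q(D)>0$. For a strategy with budget $K$, Chebyshev's inequality shows that $\int_0^Tu'\sigma\,dB\ge-\sqrt{2K/q}$ outside an event of $Q$-probability at most $q/2$. Therefore
$$\Delta(x(T))\ge2\delta E_Q[x(T)/S_0(T);D]\ge\delta qx_0\,e^{-K/2-\sqrt{2K/q}}.\qquad\square$$

## 5 SHARPNESS OF THE BOUNDS

We now show that Theorems 4.1 and 4.2 give the exact range of exponential rates. The following estimate will allow us to apply Proposition 3.2.

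**LEMMA 5.1.** *There is $C_0\ge1$ such that, for every $n\ge1$, a standard Brownian motion $y$ started at $1$ satisfies*
$$0<y(k)\le C_0+\frac{n-k}{20}\quad(0\le k\le n),\qquad\int_0^ne^{-2y(k)}dk<C_0\tag{5.1}$$
*with probability at least $cn^{-3/2}$.*

*Proof.* By (B2), with probability at least $cn^{-3/2}$ the path stays positive and ends in $[1,2]$. Given this event and the endpoint, it is a three-dimensional Bessel bridge. Its law is therefore a mixture of the laws of moduli of three-dimensional Brownian bridges whose endpoints have norm at most $2$.

By (B3), each such bridge satisfies the first condition with probability at least $3/4$ if $C_0$ is large. Its density at time $k$ is at most $C\min(k,n-k)^{-3/2}$, so the integral in (5.1) has bounded expectation. By Markov's inequality, the second condition also has probability at least $3/4$ for large $C_0$. $\square$

**THEOREM 5.1.** *For every $\gamma\in[1/8,1/2]$ there are a one-stock market with $r=0$, $\sigma=1$ and bounded $\theta$, and a pair $(x_0,z)$ satisfying (2.1), such that the prohibition binds and*
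$$G(K)\asymp K^{-3/2}e^{-\gamma K}\quad\text{if }\gamma<\tfrac12,$$
$$\log G(K)=-K/2+O(K^{2/3})\quad\text{if }\gamma=\tfrac12.$$

*Proof.* Choose $\omega\in[0,1/4]$ with $\gamma=2\omega+\frac12(\frac12-\omega)^2$. We start with a Brownian motion $B$ under a measure $Q$, and take $T=1$ and $x_0=e^{-1}$. We first construct a martingale $M$, and then a market in which it is efficient.

*Step 1: the wealth process.* If $\omega=0$, let $M$ be $e^{-1}+\sqrt{C_0}\,B$, stopped on leaving $(0,1)$. In this case put $\iota=1$ and $\varepsilon=1/(2\sqrt{C_0})$.

If $\omega>0$, put $\iota=0$, $\varepsilon=1/20$ and $k(t)=(1-t)^{-3}-1$. Define a Brownian motion $\beta$ and a process $y$ by
$$\beta(k(t))=\sqrt3\int_0^t(1-s)^{-2}dB(s),\qquad y(k)=1+(\tfrac12-\omega)k-\beta(k).$$
Let $M(t)=e^{-\omega k(t)-y(k(t))}$, stopped when $y$ reaches zero and extended to $t=1$ by continuity. Its diffusion coefficient is at most $\sqrt3(1+k(t))^{2/3}e^{-\omega k(t)}$.

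In both cases $M$ is a martingale in $[0,1]$ with bounded diffusion coefficient. Also, $M(1)=0$ on the event
$$D=\{|B(t)+\iota t|<\varepsilon\text{ for all }t\le1\}.$$
For $\omega=0$ this follows from $e^{-1}+1/2<1\le\sqrt{C_0}$. For $\omega>0$, integration by parts gives
$$|\beta(k)|\le\tfrac15(1+k)^{2/3}\quad\text{on }D,\tag{5.2}$$
so $y$ stays positive there.

*Step 2: the market.* Let
$$Z(t)=\delta\exp\Big\{\frac{\pi^2t}{8\varepsilon^2}-\iota B(t)-\frac{\iota t}2\Big\}\cos\frac{\pi(B(t)+\iota t)}{2\varepsilon},$$
stopped at its first zero. This is a martingale with bounded diffusion coefficient, and $\{Z(1)>0\}=D$. Choose $\delta>0$ so that $Z\le1/4$. Define $P$ by
$$\frac{dP}{dQ}=L(1)=\mu\Big[\frac1{2-M(1)}-Z(1)\Big],$$
where $\mu$ is the normalizing constant. The density process satisfies $\mu/4\le L\le\mu$.

Before $M$ stops, $E_Q[(2-M(1))^{-1}\mid\mathcal F_t]=\varphi(t,M(t))$. The function $\varphi$ is smooth in the open continuation region, where a change of variables makes it a solution of the heat equation. It is also $1$-Lipschitz in its second variable. Indeed, two copies of $M$ started at different points and driven by $B$ remain ordered, so their expected terminal distance equals their initial distance, and $1/(2-x)$ is $1$-Lipschitz on $[0,1]$. Consequently $dL=L\theta\,dB$ with $\theta$ bounded, and $W=B-\int\theta\,dt$ is a $P$-Brownian motion.

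The stopping times of $M$ and $Z$ divide $[0,1)$ into at most three intervals. On each, $(B,M)$ solves an equation driven by $W$ with locally Lipschitz coefficients. By pathwise uniqueness, $W$ generates the same filtration as $B$. We thus have a market as in Section 2, with $r=0$, $\sigma=1$ and $\rho=1/L$.

Outside $D$ we have $\mu\rho(1)=2-M(1)$, whereas $\mu\rho(1)>2$ on $D$. Hence
$$M(1)=(2-\mu\rho(1))^+.$$
Set $z=EM(1)$. Since $M(1)Z(1)=0$,
$$z-x_0=\mu\operatorname{Cov}_Q\big((2-M(1))^{-1},M(1)\big)+\mu\delta x_0>0.$$
Also $x_0>az$, since $\rho(1)$ is not constant on $\{M(1)>0\}$. Thus (2.1) holds, $X^*=M(1)$, and the prohibition binds.

*Step 3: the lower bound.* In both cases $M_k=e^{-\omega k-y(k)}$ on $\Omega_k$, where $y$ is a $Q$-Brownian motion with drift $\frac12-\omega$ started at $1$. When $\omega=0$, we obtain $y$ by running $B$ on $[0,\infty)$ and changing time. As long as $y$ stays positive, the calendar time needed to spend a budget $k$ is then $C_0^{-1}\int_0^ke^{-2y(j)}dj$.

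Take $n=K+1$. In either case, the event (5.1) is contained in $\Gamma(n,e^{C_0})$, and $M_n\ge e^{-\omega n-C_0}$ on it. By Girsanov's theorem and Lemma 5.1, its $Q$-probability is at least $cn^{-3/2}e^{-(1/2-\omega)^2n/2}$. Proposition 3.2 gives
$$G(K)\ge cK^{-3/2}e^{-\gamma K}.$$

*Step 4: the upper bound.* For $\omega=0$, use Theorem 4.1. For $\omega>0$, we have $M(1)\le e^{-\omega k}$ on $\Omega_k$. Hence, by (B2),
$$\begin{aligned}E_Q(M_k-M(1))^2&\le e^{-\omega k}E_Q[M_k;\Omega_k]\\&=e^{-\gamma k}\int_0^\infty e^{(1/2-\omega)(y-1)-y}q_k(1,y)\,dy\le Ck^{-3/2}e^{-\gamma k}.\end{aligned}$$
By (5.2), $M_k\le\exp\{-k/2+(1+k)^{2/3}\}$ on $D$. Since $L$ is bounded above and away from zero,
$$\Delta(X_k)\le Ck^{-3/2}e^{-\gamma k}+C\exp\{-k/2+(1+k)^{2/3}\}.$$
Proposition 3.1 now gives both assertions. $\square$

## 6 THE EXACT ORDER FOR DETERMINISTIC COEFFICIENTS

Throughout this section $r(\cdot)$ and $\theta(\cdot)$ are deterministic, and $\Theta:=\int_0^T|\theta|^2dt>0$. Then $\rho(T)$ is lognormal, the prohibition binds, and (2.1) means $z>x_0S_0(T)$. As before, we may assume $r=0$. Put
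$$Y(t)=\log(\lambda/\mu)-\Theta/2+\int_0^t\theta'dB,\qquad g(y)=(1-e^{-y})^+.$$
Then $X^*=\lambda g(Y(T))$ and $L(T)=(\mu/\lambda)e^{Y(T)}$. With $s=\int_t^T|\theta|^2$ and $N$ standard normal,
$$M(t)=\lambda f(s,Y(t)),\qquad f(s,y):=Eg(y+\sqrt s\,N).$$

From now on we index the processes by a new deterministic time $t\in[0,\infty)$, chosen so that $s=\Theta e^{-t}$. Accordingly, $\tau_k=\infty$ if the budget $k$ is not spent at a finite new time. Under $Q$, the process $\xi=-Y/\sqrt s$ starts from a constant $\xi_0$ and satisfies
$$d\xi=\tfrac12\xi\,dt+d\beta$$
for a Brownian motion $\beta$. Moreover, $dA=\alpha\,dt$ with $\alpha:=s(f_y/f)^2$.

**LEMMA 6.1.** *For $0<s\le\Theta$,*
$$c\sqrt s\,e^{-\xi^2}\le f\le\sqrt s\,(1+|\xi|),\qquad\alpha\le(\xi^+)^2+4.$$
*If $\xi\ge1$, then also $\alpha\ge\xi^2+4-12\xi^{-2}-2\sqrt s$.*

*Proof.* The bounds on $f$ follow from $g(\sqrt s)\mathbf 1_{y\ge\sqrt s}\le g(y)\le y^+$.

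Let $U>0$ have density proportional to $g(\sqrt s\,x)e^{-(x+\xi)^2/2}$, and let $b=EU$. Differentiating the Gaussian kernel gives $\sqrt\alpha=b+\xi$. Integration by parts gives, for $j=1,2$,
$$E[U^j(U+\xi)]=E\Big[U^{j-1}\Big(j+\frac{\sqrt s\,U}{e^{\sqrt s\,U}-1}\Big)\Big].$$
The fraction lies between $1-\sqrt s\,U/2$ and $1$. Taking $j=1$ yields $b(b+\xi)\le2$. Thus $\alpha\le\xi^2+4$ if $\xi\ge0$, and $\alpha\le2$ if $\xi<0$.

If $\xi\ge1$, then $b\le2/\xi$, and the case $j=2$ gives $EU^2\le3b/\xi\le6/\xi^2$. Returning to $j=1$, we find $b\xi\ge2-\sqrt s-6/\xi^2$. The last assertion follows from $\alpha\ge\xi^2+2b\xi$. $\square$

For a horizon $R$, let $I=\int_0^R\xi^2dt$. Let $P_0$, with expectation $E_0$, be the measure under which $\xi$ is a Brownian motion started at $\xi_0$. By Girsanov's theorem, on $[0,R]$,
$$\frac{dQ}{dP_0}=\exp\Big\{\frac{\xi(R)^2-\xi_0^2-R}4-\frac I8\Big\}.\tag{6.1}$$
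Under $P_0$, conditionally on $\xi(R)=w$, there are independent standard normal variables $N_j$ such that
$$\xi(t)=\xi_0+\frac{(w-\xi_0)t}R+\sum_{j\ge1}\frac{\sqrt{2R}}{j\pi}N_j\sin\frac{j\pi t}R.\tag{6.2}$$
Parseval's identity gives
$$I=\frac{R^2}{\pi^2}\sum_{j\ge1}\frac{(N_j+\delta_j)^2}{j^2},\qquad\delta_j=\sqrt{2/R}\,\big(\xi_0-(-1)^jw\big).\tag{6.3}$$

Both of the estimates below lead to the function
$$\psi_k(R)=\frac{3R}4+\frac{\pi^2k}{2R^2}.$$
Its minimizer is $R_k=(4\pi^2k/3)^{1/3}$, and its minimum is $c_*k^{1/3}$, where
$$c_*=(243\pi^2/128)^{1/3}\approx2.656.$$
On the interval $[k^{1/3}/5,\,4k^{1/3}]$, which contains $R_k$, we have $\psi_k''\asymp k^{-1/3}$.

**LEMMA 6.2.** *For all large $k$,*
$$\Delta(X_k)\le Ck^{-5/6}\exp\{-k/8-c_*k^{1/3}\}.$$

*Proof. Step 1: the loss at the stopping time.* Condition on $\mathcal F_{\tau_k}$, with $\tau_k<\infty$ and current state $(s,y)$. Let $Y_1,Y_2$ be independent normal variables with mean $y$ and variance $s$. Under $Q$, the conditional contribution to $\Delta(X_k)$ is
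$$\lambda\mu E\big[e^{Y_1}(f-g(Y_1))^2+2f(1-e^{Y_1})^+\big],\qquad f=Eg(Y_2).$$
We have $g'(y)^2\le e^{-y}$ and $g(Y_2)(1-e^{Y_1})^+\le Y_2^+Y_1^-$. By Jensen's inequality, the contribution is therefore at most
$$3\lambda\mu E\big[(Y_1-Y_2)^2e^{|Y_1-Y_2|};\ \max(Y_1,Y_2)>0\big].$$
Hölder's inequality with exponents $3$ and $3/2$ bounds this by $Cs\chi(\xi)$, where $\chi(x)=e^{-(x^+)^2/3}$. Hence
$$\Delta(X_k)\le CE_Q\big[e^{-\tau_k}\chi(\xi(\tau_k));\ \tau_k<\infty\big].\tag{6.4}$$

*Step 2: passage to deterministic times.* The function $\chi$ has a Lipschitz derivative, so Itô's formula applies to $e^{A/4-t}\chi(\xi)$. By Lemma 6.1, the drift satisfies
$$e^{A/4-t}\big[(\alpha/4-1)\chi+\xi\chi'/2+\chi''/2\big]\le Ce^{A/4-t}e^{-3\xi^2/10}.$$
Stop at $\tau_k$ and apply Fatou's lemma. Since $A(R)\le I+4R$, we obtain from (6.4), with $J=k-4R$,
$$\Delta(X_k)\le Ce^{-k/4}+C\int_0^\infty e^{-R}E_Q\big[\min(1,e^{(I-J)/4})\,e^{-3\xi(R)^2/10}\big]dR.$$
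Using (6.1), we arrive at
$$\Delta(X_k)\le Ce^{-k/4}+Ce^{-k/8}\int_0^\infty e^{-3R/4}\Psi(R)\,dR,\tag{6.5}$$
where
$$\Psi(R)=E_0\exp\{-|I-J|/8-\xi(R)^2/20\}.$$

*Step 3: extreme horizons.* The range $R\ge4k^{1/3}$ contributes at most $Ce^{-3k^{1/3}}$ to the integral in (6.5). If $R\le k^{1/3}/5$ and $k$ is large, then $I\ge k/2$ forces $\max_{t\le R}|\xi(t)-\xi_0|\ge\sqrt{k/(4R)}$. Hence
$$\Psi(R)\le e^{-k/20}+2e^{-k/(8R^2)}\le Ce^{-3k^{1/3}}.$$
Since $c_*<3$, both ranges are negligible.

*Step 4: the remaining horizons.* Here $R\asymp k^{1/3}$. Condition on $\xi(R)=w$, and put
$$h=\pi^2/R^2,\qquad V=hI,\qquad V_0=hJ\asymp R,\qquad\delta=\sqrt{2/R}\,(|\xi_0|+|w|).$$
By (6.3), $V=(N_1+\delta_1)^2+V_1$, where $V_1$ is independent of $N_1$ and
$$Ee^{3V_1/2}\le\prod_{j\ge2}(1-3/j^2)^{-1/2}\exp\Big\{\frac{3\delta^2}{2(j^2-3)}\Big\}\le Ce^{C\delta^2}.$$

We split $E\exp\{-|V-V_0|/(8h)\}$ into three parts. The event $|V-V_0|>1$ contributes at most $e^{-R^2/(8\pi^2)}$. The event $V_1>V_0/2$ contributes at most $Ce^{C\delta^2-3V_0/4}$. Given $V_1\le V_0/2$, the conditional density of $V$ on $[V_0-1,V_0+1]$ is at most
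$$CR^{-1/2}\exp\big\{-V_0/2+V_1/2+\delta\sqrt{V_0+1}\big\},$$
while $\int e^{-|x|/(8h)}dx=16h$. The three parts therefore total at most
$$CR^{-5/2}\exp\{-V_0/2+C|w|+Cw^2/R\}.$$

Multiply by $e^{-w^2/20}$ and integrate against the density of $\xi(R)$, which is at most $R^{-1/2}$. For large $k$, this gives
$$\Psi(R)\le CR^{-3}e^{-\pi^2k/(2R^2)}.$$
By the bound on $\psi_k''$, the integral of $R^{-3}e^{-\psi_k(R)}$ over the present range is at most $Ck^{-1}k^{1/6}e^{-c_*k^{1/3}}$. Substitution in (6.5) proves the lemma. $\square$

**LEMMA 6.3.** *There is $\kappa\ge1$ such that, for all large $n$,*
$$E_Q[M_n^2;\Gamma(n,\kappa)]\ge cn^{-5/6}\exp\{-n/8-c_*n^{1/3}\}.$$

*Proof.* Let $R\in[R_n,R_n+n^{1/6}]$, so that $\psi_n(R)\le c_*n^{1/3}+C$. All estimates below are uniform in $R$. Write $d(t)=\min(t,R-t)$.

*Step 1: an event for each horizon.* Under $P_0$, condition on $\xi(R)=w\in[-1,0]$, and separate the first mode in (6.2):
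$$\xi(t)=\eta\sin(\pi t/R)+\zeta(t),\qquad\eta=\sqrt{2R}\,N_1/\pi.$$
Then $\eta$ and $\zeta$ are independent. We have $|\int_0^R\zeta\sin(\pi t/R)\,dt|\le CR$, since only the linear part of $\zeta$ contributes. We also have $E\int_0^R\zeta^2dt\le CR^2$ and $|\eta\sin(\pi t/R)|\le\sqrt{2/R}\,|N_1|\,d(t)$. By (B3), there is therefore $C_1$ such that, with probability at least $1/2$,
$$|\zeta(t)|\le C_1+d(t)/4\quad(0\le t\le R),\qquad\int_0^R\zeta^2dt\le C_1R^2.\tag{6.6}$$

Consider the condition
$$d(t)/2-C_1\le\xi(t)\le2d(t)+C_1\qquad(0\le t\le R).\tag{6.7}$$
Under (6.7), Lemma 6.1 gives $0\le\xi^2+4-\alpha\le C(1+d)^{-2}+2\sqrt s$. Hence, for some constant $C_2$,
$$\int_0^R|\xi^2+4-\alpha|\,dt\le C_2.\tag{6.8}$$
Let $D_R$ be the event that $\xi(R)\in[-1,0]$, that (6.7) holds, and that
$$n+C_2\le I+4R\le n+C_2+1.\tag{6.9}$$

*Step 2: its probability.* Fix $\zeta$ satisfying (6.6), and put $\eta_0=\sqrt{2n/R}$. Then $\eta_0/R\to\sqrt{3/2}/\pi\approx0.39$. For any fixed $C_3$, if $|\eta-\eta_0|\le C_3$ and $n$ is large, then
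$$3d(t)/4\le\eta\sin(\pi t/R)\le3d(t)/2,$$
so (6.7) holds. On the same range,
$$I=n+R\eta_0(\eta-\eta_0)+O(R^2),\qquad|\partial I/\partial\eta|\le CR^2,$$
with constants independent of $C_3$ once $n$ is large.

We can therefore fix $C_3$ so that $I$ crosses the whole interval specified by (6.9) as $\eta$ traverses this range. The values of $\eta$ in the range that satisfy (6.9) have Lebesgue measure at least $cR^{-2}$. The density of $\eta$ there is at least $cR^{-1/2}e^{-\pi^2n/(2R^2)}$. Since $P_0(-1\le\xi(R)\le0)\ge cR^{-1/2}$, it follows that
$$P_0(D_R)\ge cR^{-3}e^{-\pi^2n/(2R^2)}.$$
By (6.1) and (6.9),
$$e^{-R}Q(D_R)\ge cR^{-3}e^{-n/8-\psi_n(R)}\ge cn^{-1}e^{-n/8-c_*n^{1/3}}.\tag{6.10}$$

*Step 3: the wealth on this event.* On $D_R$, (6.8) and (6.9) give $n\le A(R)\le n+C$. Thus $\tau_n\le R$. Since $A(R)-n\ge4(R-\tau_n)-C_2$, we also have $R-\tau_n\le C$. By (6.7) and Lemma 6.1, it follows that $M_n\asymp e^{-R/2}$.

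For $t\le\tau_n$, (6.7) and (6.8) give
$$n-A(t)\ge\int_t^R\xi^2-C\ge c\,d(t)^3-C.$$
As $\xi(t)^2\le(2d(t)+C_1)^2$, we deduce $\xi(t)^2\le(n-A(t))/20+C$. Lemma 6.1 then yields
$$M(t)\ge ce^{-R/2}e^{-(n-A(t))/20}.$$
Hence $D_R\subset\Gamma(n,\kappa)$ for a fixed $\kappa$.

*Step 4: summation.* If two of the horizons under consideration satisfy $R'-R>2C_1$, then (6.7) forces $\xi(R)>0$ on $D_{R'}$. The events $D_R$ and $D_{R'}$ are therefore disjoint. We can choose at least $cn^{1/6}$ horizons with this separation. Each contributes at least $ce^{-R}Q(D_R)$ to the expectation, and (6.10) completes the proof. $\square$

We can now state the main result of this section.

**THEOREM 6.1.** *Suppose that $r(\cdot)$ and $\theta(\cdot)$ are deterministic, that $\int_0^T|\theta|^2dt>0$, and that $z>x_0e^{\int_0^Tr\,dt}$. Then*
$$G(K)\asymp K^{-5/6}\exp\Big\{-\frac K8-\Big(\frac{243\pi^2}{128}\Big)^{1/3}K^{1/3}\Big\}.$$
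*The stopped and mean-corrected strategy of Proposition 3.1 attains this order.*

*Proof.* For the upper bound, combine Proposition 3.1 and Lemma 6.2. For the lower bound, combine Proposition 3.2 and Lemma 6.3. Replacing $K$ by $K\pm1$ changes the right side by a bounded factor. $\square$

**REMARK 6.1.** The events $D_R$ identify the scenarios that force the loss. On them, the put moves far out of the money, measured in remaining standard deviations, and returns to the strike just before expiry. The efficient portfolio spends more than the whole budget on this excursion. Proposition 3.2 shows that economizing earlier on the path improves the result by at most a constant factor. $\square$

## 7 CONCLUDING REMARKS

The results can be read as the budget needed for a given accuracy. Let $K(\varepsilon)=\inf\{K:G(K)\le\varepsilon\}$ and $\ell=\log(1/\varepsilon)$. If (2.1) holds and the prohibition binds, Theorems 4.1 and 4.2 give
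$$2\ell-O(\sqrt\ell)\le K(\varepsilon)\le8\ell-12\log\ell+O(1)\qquad(\varepsilon\to0).$$
By Theorem 5.1, every number in $[2,8]$ is the limit of $K(\varepsilon)/\ell$ in some market, and the upper bound is attained up to a bounded term. Under the assumptions of Theorem 6.1,
$$K(\varepsilon)=8\ell-16c_*\ell^{1/3}-\tfrac{20}3\log\ell+O(1).$$
The horizon, interest rate, risk premium and target affect only the last term.

All these statements are asymptotic for a fixed market and target. We have not shown that the ratio of the two sides in Theorem 6.1 converges. It also remains open whether stopping the efficient strategy is optimal up to a constant factor in every market with random coefficients.
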